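# Gaussian Localized Spatial Depths at up to d/2 Scales Can Be Independent of the Class Label

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta and Ghosh classify an observation through its spatial depths, or its localized spatial depths at several scales, with respect to the competing classes. We study how much these features can lose at the population level, for two equally likely classes in $\mathbb R^d$ and the Gaussian kernel. For any $M\le d/2$ given scales, we construct two smooth densities with arbitrarily small Bayes risk for which the $2M$ unstandardized depths have exactly the same joint distribution in both classes. Every classifier based on them then errs with probability $1/2$. For spatial depth itself, standardized or not, such examples exist in every dimension $d\ge2$, while for $d=1$ the two depths always attain the Bayes risk. An approximate version holds for randomly drawn scales. For $d\ge2$, the bound is sharp in the following sense: the pairs of bounded densities for which the unstandardized features attain the Bayes risk are dense if and only if $M>d/2$.

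## 1 Introduction

Suppose that an observation $X\in\mathbb R^d$ comes from one of two equally likely classes, with distributions $F_1,F_2$ and densities $f_1,f_2$. The smallest possible misclassification probability is the Bayes risk $\Delta^*=\frac12\int\min(f_1,f_2)$. Many classifiers first replace $X$ by a vector of features $z(X)$. The smallest misclassification probability among all measurable functions of $z(X)$ is
$$\Delta_z=\tfrac12-\tfrac14\|z_\#(f_1-f_2)\|,\tag{1}$$
where $z_\#f$ is the image of the measure $f\,dx$ under $z$, and $\|\cdot\|$ is the total variation norm. Thus $\Delta^*\le\Delta_z\le1/2$, and $\Delta_z=1/2$ means that $z(X)$ is independent of the class label.

Dutta and Ghosh [2] (see also [3]) use depths as features. Let $u(x)=x/|x|$, with $u(0)=0$. The *spatial depth* of $x$ is $\mathrm{SPD}(x,F)=1-|E_F\,u(x-X)|$. With the Gaussian kernel, and up to a positive constant factor, the *localized spatial depth* at scale $h$ is
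$$\mathrm{LSPD}_h(x,F)=E_F\big[e^{-|x-X|^2/2h^2}\big]-\Big|E_F\big[e^{-|x-X|^2/2h^2}u(x-X)\big]\Big|.$$
The value $h=\infty$ gives SPD. In the standardized versions, $x-X$ is replaced by $\Sigma^{-1/2}(x-X)$, and we take $\Sigma$ to be the covariance matrix of $F$. Depths are unstandardized unless stated otherwise.

It is proved in [2] that standardized SPD yields the Bayes classifier when the classes are elliptic. For other classes, that article draws $M$ scales at random, estimates the posterior probabilities at each scale, and averages them. The resulting classifier is a function of
$$z(x)=\big(\mathrm{LSPD}_{h_j}(x,F_i):\ i=1,2,\ 1\le j\le M\big)\in\mathbb R^{2M}.\tag{2}$$
We ask what can be guaranteed for such features without elliptic symmetry.

One may hope that they always carry at least some information. Consider $F_1=U(0,1)$ and $F_2=U(0,1/2)$, an example studied for half-space depth in [6]. Here $\mathrm{SPD}(X,F_1)$ is uniform in both classes, but $\mathrm{SPD}(X,F_2)$ reveals the difference. Moreover, spatial depth has recently been shown to characterize distributions [7], so different classes always have different SPD functions.

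We show that this hope is false. Section 2 deals with SPD. Section 3 gives the main construction, in which the whole vector (2) is independent of the label for $M\le d/2$, although the Bayes risk is nearly zero. Section 4 shows in what sense $d/2$ is the right threshold. Section 5 contains concluding remarks, and the proofs are collected in the Appendix.

## 2 Classification based on SPD without elliptic symmetry

In this section, $z(x)=(\mathrm{SPD}(x,F_1),\mathrm{SPD}(x,F_2))$.

**Theorem 1.** *The following hold for SPD, and also for standardized SPD.*

*(a) If $d=1$, then $\Delta_z=\Delta^*$ for every pair of densities.*

*(b) If $d\ge2$ and $\epsilon>0$, there are positive $C^\infty$ densities with $\Delta^*<\epsilon$ and $\Delta_z=1/2$.*

So ellipticity is not needed on the line, provided that arbitrary functions of the two depths are allowed. In every other dimension, no guarantee of any kind holds for all smooth densities. Part (b) covers the additive models of [2], the maximum depth classifier, and the depth-depth classifiers of [8] when they use SPD. It also shows that the Liu–Singh index [9] based on SPD can take its null value $1/2$ in both of the orderings combined in [6].

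Nagy [10] constructed different distributions with the same half-space depth function. By [7], an example of that type is impossible for SPD. In our example the two depth functions differ, and the depth-depth plot leaves the diagonal. However, the two classes are spread over the plot in exactly the same way. We know of no earlier example of this for spatial depth.

## 3 Multi-scale classification with at most d/2 scales

We now return to the features (2). The next theorem is our main result.

**Theorem 2.** *Let $d\ge2M$, $0<h_1<\dots<h_M\le\infty$ and $\epsilon>0$. For every sufficiently large $\Lambda$, there are bounded, positive $C^\infty$ densities $f_1,f_2$ with finite second moments such that*

*(a) $z(X)$ has the same distribution under $f_1$ and $f_2$, so that $\Delta_z=1/2$;*

*(b) $\Delta^*<\epsilon$;*

*(c) $(f_1+f_2)/2$ is within $L^1$ distance $\epsilon$ of the $N_d(0,\Lambda^2I)$ density.*

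*The same conclusions hold, with another pair of densities, for standardized depths at the scales $h_1/\Lambda,\dots,h_M/\Lambda$.*

For these classes, the posterior probability at each of the $M$ scales equals $1/2$. No choice of weights can help, and neither can a joint model for all the scales.

For a feature map that is fixed in advance, it is classical that a distribution can be split into fine pieces which the features do not distinguish (compare the purification results of [4]). The difficulty here is that $z$ depends on the classes, so every such splitting changes the features. There is also a real obstruction. To first order, SPD detects every compactly supported perturbation of a spherical density (see Remark 1 in the Appendix).

Our densities have the form $\mu\pm(\tau\nu+\omega)$. The signed density $\nu$ consists of four small clusters at the corners of a square. The common part $\mu$ is arranged so that, at every scale, the four corners receive the same depths to first order. The clusters make $z$ nondegenerate, which allows us to split the remaining mass into fine stripes $\omega$. The clusters and the stripes are both defined in terms of an unknown feature map, and a fixed point theorem makes that map the true one.

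The pair in Theorem 2 depends on the scales, whereas in [2] the scales are drawn from a Cauchy distribution on $(0,\infty)$. Randomization does not remove the problem.

**Theorem 3.** *Let $d\ge2M$ and $\epsilon>0$, and let $(h_1,\dots,h_M)$ be a random vector with a given density on $(0,\infty)^M$. There is a single pair of positive $C^\infty$ densities with $\Delta^*<\epsilon$ and $E(\Delta_z)>1/2-\epsilon$.*

## 4 Sharpness of the bound on the number of scales

Let $\mathcal P$ be the set of pairs of bounded densities on $\mathbb R^d$, with the topology given by $\|\cdot\|_1+\|\cdot\|_\infty$.

**Theorem 4.** *Let $d\ge2$, and fix $0<h_1<\dots<h_M\le\infty$.*

*(a) If $M\le d/2$, then for every $\epsilon>0$ there is a nonempty open subset of $\mathcal P$ on which $\Delta^*<\epsilon$ and $\Delta_z>1/2-\epsilon$.*

*(b) If $M>d/2$, then the pairs with $\Delta_z=\Delta^*$ are dense in $\mathcal P$.*

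With at most $d/2$ scales, the failure therefore survives all small perturbations of the classes. With more scales, an arbitrarily small perturbation removes any loss of information. The proof of (b) adapts the Fubini argument used for probabilistic embedding theorems by Barański, Gutman and Śpiewak [1]. They perturb the map itself, while we can perturb only the densities that generate it.

## 5 Concluding remarks

The Bayes optimality proved in [2] for elliptic classes has no counterpart for general smooth classes in dimension $d\ge2$, even in the weak form of beating a coin toss. Gaussian localization cannot give such a guarantee unless it uses more than $d/2$ scales. This does not conflict with the limit $h\to0$ studied in [2], where the classes stay fixed as the scale shrinks. Our classes are interlaced at a finer resolution than the given scales.

All our results concern population depths. Theorem 4(b) allows an arbitrary function of all $2M$ features, and it does not exclude exceptional pairs. We do not know whether, in a fixed dimension, the single-scale posterior probabilities of two different densities can all equal $1/2$ for arbitrarily many scales.

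## Appendix: Proofs and Mathematical Details

**Proof of Theorem 1.** Part (b) is the case $M=1$, $h_1=\infty$ of Theorem 2.

For (a), standardization has no effect. Put $S=(F_1+F_2)/2$, and write $F_i=G_i\circ S$. The functions $G_i$ are nondecreasing and Lipschitz on $[0,1]$, with $G_1'+G_2'=2$ a.e. The variable $S(X)$ is uniform, and the posterior probability of the first class is $G_1'(S(X))/2$.

We have $z=c\circ S$, where $c$ is the Lipschitz curve with $c_i=1-|2G_i-1|$. Since $|c_i'|=2G_i'$ a.e., we have $c'\ne0$ a.e., and the posterior probability equals $|c_1'|/(|c_1'|+|c_2'|)$. For almost every $s$, the vector $c'(s)$ spans the approximate tangent line of the set $c([0,1])$ at $c(s)$ [5, Section 3.2]. So the posterior probability is almost surely a function of $z(X)$. $\Box$

**Notation and standard facts.** From now on $d\ge2$ and $\epsilon<1$. Put $\lambda_j=1/(2h_j^2)$, so that $\lambda_1>\dots>\lambda_M\ge0$, and $K_j(x)=e^{-\lambda_j|x|^2}$. For a finite signed measure or an integrable function $f$, let
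$$P_jf=K_j*f,\qquad R_jf=(K_ju)*f,\qquad \Gamma_jf=P_jf-|R_jf|.$$
Then $\Gamma_jf_i=\mathrm{LSPD}_{h_j}(\cdot,F_i)$. As $\Gamma_j$ is positively homogeneous, we may leave densities unnormalized. Where no $R_j\mu$ vanishes, we define the *first order features* $Z(\mu,\nu)=(t,\zeta)$ by
$$t_j=\Gamma_j\mu,\qquad \zeta_j=\frac{d}{d\tau}\Gamma_j(\mu+\tau\nu)\Big|_{\tau=0}=P_j\nu-u(R_j\mu)^TR_j\nu .$$
We use three facts.

(F1) The first and second derivatives of $K_ju$ are $O(|x|^{-1})$ and $O(|x|^{-2})$. Hence $P_j$ and $R_j$ map $L^1\cap L^\infty$ boundedly into $C^1$.

Consider a uniformly bounded family of functions supported in a fixed compact set. Convolution with a locally integrable kernel makes it equicontinuous on compact sets. So, on compact sets, $P_j$ and $R_j$ map this family into a compact subset of $C^1$, and they map its weakly null sequences to sequences that tend to zero in $C^1$.

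Finally, the local $L^1$ modulus of continuity of $D(K_ju)$ is $O(r^{1/2})$. So $P_j$ and $R_j$ gain at least $3/2$ derivatives on compactly supported functions, in the Hölder–Zygmund scale.

(F2) Let $Q$ be a compact convex body, $\Xi_0:Q\to\mathbb R^d$ a $C^1$ embedding, and $\phi$ a smooth function with compact support in $\Xi_0(\operatorname{int}Q)$. Every $\Xi$ close to $\Xi_0$ in $C^1$ is an embedding, with a uniformly Lipschitz inverse. By stability of the degree, $\Xi(\operatorname{int}Q)$ contains the support of $\phi$. Thus the *pull-back* $\phi(\Xi)|\det D\Xi|$ vanishes near $\partial Q$, and its image under $\Xi$ is $\phi$. It is a continuously differentiable function of $\Xi\in C^1(Q)$, with values in $C(Q)$. We extend it by zero outside $Q$.

(F3) Let $\Phi_0$ be a map on a Banach space, defined near a fixed point $p^*$. Suppose that it has a compact derivative $T$ at $p^*$, and that $I-T$ is injective. Let $\mathcal B$ be any sufficiently small closed ball centered at $p^*$. Then every continuous map $\Phi$ on $\mathcal B$ that has relatively compact range, and is uniformly close enough to $\Phi_0$, has a fixed point.

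Indeed, $I-T$ is invertible by the Fredholm alternative. The map $p\mapsto p^*+(I-T)^{-1}\{\Phi(p)-p^*-T(p-p^*)\}$ then sends $\mathcal B$ into a compact subset of itself, and Schauder's theorem applies.

The first lemma lets us adjust all the scales separately at finitely many points.

**Lemma 1.** *Let $V\subset\mathbb R^d$ be finite. Let $\mathcal G$ be the linear span of the normal densities with a fixed covariance $\varsigma^2I$ and with means in a dense set. Given vectors $r_{jw}$ and symmetric matrices $H_{jw}$, there is $\beta\in\mathcal G$, with vanishing moments of orders $0,1,2$, such that for all $j$ and all $w\in V$,*
$$R_j\beta(w)=r_{jw},\qquad DR_j\beta(w)=H_{jw},\qquad P_j\beta(w)=0,\qquad\nabla P_j\beta(w)=0.$$

**Proof of Lemma 1.** The matrix $D(K_ju)$ is symmetric. If the claim fails, some nontrivial linear combination of the functionals $R_j\beta(w)$ and $DR_j\beta(w)$ agrees on $\mathcal G$ with a combination of the remaining functionals. So a function $\sum_w\Psi_w(w-y)+A(y)$ is orthogonal to $\mathcal G$, where $A$ is analytic with polynomial growth, and
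$$\Psi_w=\sum_j\big\{a_{jw}^TK_ju+\operatorname{tr}\big(C_{jw}D(K_ju)\big)\big\}.$$
Here the $C_{jw}$ are symmetric, and not all the $a_{jw},C_{jw}$ vanish. The convolution of this function with a normal density is zero. Taking Fourier transforms, the function itself is zero.

Hence each $\Psi_w$ agrees with an analytic function $\tilde A$ near the origin. Dropping the index $w$, direct computation gives $|x|^3\Psi(x)=\sum_jK_j(x)q_j(x)$, where
$$q_j(x)=|x|^2\operatorname{tr}C_j-x^TC_jx+|x|^2a_j^Tx-2\lambda_j|x|^2x^TC_jx.$$
Thus $|s|^3\tilde A(sy)$ is analytic at $s=0$ for every $y$, which forces $\tilde A=0$. It follows that $\sum_jK_jq_j\equiv0$. Since the $\lambda_j$ are distinct, every $q_j$ vanishes. The cubic terms give $a_j=0$. The quadratic terms give $C_j=(\operatorname{tr}C_j)I$, and so $C_j=0$ because $d\ge2$. This is a contradiction. $\Box$

We always choose $\beta$ linearly in the data, within a fixed finite-dimensional subspace of $\mathcal G$. The second lemma constructs the shape of a cluster.

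**Lemma 2.** *There is $\alpha\in(0,1)$ with the following property. Let $E$ and $N$ be $M\times d$ matrices whose $2M$ rows are linearly independent, the rows of $E$ being unit vectors. If $d=2$, assume also that $|E\,u(N^T)|<\alpha$.*

*Then there exist a compact convex body $Q$, a linear map $L:\mathbb R^d\to\mathbb R^{d-2M}$, a function $\zeta^*\in C^1(Q;\mathbb R^M)$, and a smooth probability density $\phi(t,\zeta,l)$ that is even in $\zeta$, such that (F2) applies to $\Xi_0=(N,\zeta^*,L)$ and the following holds. If $g[t,\zeta]$ denotes the pull-back of $\phi$ by $(t,\zeta,L)$, the map*
$$\mathcal F(\zeta)=\Big(\zeta+E\,(u*g[N,\zeta]),\ \int Ex\;g[N,\zeta](x)\,dx\Big)$$
*vanishes at $\zeta^*$ and has an injective derivative there.*

**Proof of Lemma 2.** Choose a $d\times M$ matrix $\Pi$ with $E\Pi=-I$ and $N\Pi=0$. For $\eta>0$, use the coordinates $x=y+\eta\Pi s$, where $y\in\ker E\cong\mathbb R^{d-M}$ and $s\in\mathbb R^M$. Then
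$$-Eu(x)=\eta J(y,s),\qquad J(y,s)=\frac{s}{|y+\eta\Pi s|}.$$
Let $Q=\{|y|\le2,\ |s|\le2\}$. We measure a kernel by the $L^1$ norms of $J$ and $\partial_sJ$ over $2Q$, in the coordinates $(y,s)$. In this norm, $J$ can be made arbitrarily close to a model kernel $J_0$.

- If $d\ge3$, take $J_0=s/|y|$ and let $\eta\to0$. Both $J$ and $\partial_sJ$ are bounded by $C/|y|$. This is integrable because $d-M\ge2$, so dominated convergence applies.
- If $d=2$, take $J_0=s/\sqrt{y^2+s^2}$ and $\eta=1$. Then $J=s/\sqrt{(y+\kappa s)^2+s^2}$ with $|\kappa|\le\alpha/\sqrt{1-\alpha^2}$. Dominated convergence applies as $\alpha\to0$, with the bound $C/(|y|+|s|)$.

In both cases, $H=\partial_sJ_0$ is an even function whose values are symmetric and positive definite almost everywhere.

Let $g_0$ be a smooth radial probability density supported in $\{|y|^2+|s|^2\le1\}$, and put $\zeta_0=J_0*g_0$. This function is smooth and odd in $s$, and $\partial_s\zeta_0=H*g_0$ is positive definite. So $(y,\zeta_0)$ is a smooth embedding. The image $\phi_0$ of $g_0$ under this embedding is a smooth density that is even in its second argument.

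Let $\mathcal X$ be the space of continuous $\zeta:Q\to\mathbb R^M$ with continuous $\partial_s\zeta$. For $\zeta$ near $\zeta_0$ in $\mathcal X$, put $g_\zeta=\phi_0(y,\zeta)\det\partial_s\zeta$. Applying (F2) for each $y$, uniformly in $y$, shows that $(y,\zeta)$ has density $\phi_0$ under $g_\zeta$. Consider the following equations for $(\zeta,c)\in\mathcal X\times\mathbb R^M$:
$$\zeta-J*g_\zeta-c=0,\qquad\int s\,g_\zeta=0.\tag{3}$$
Their left sides are continuously differentiable in $(\zeta,c,J)$, and they vanish at $(\zeta_0,0,J_0)$. The derivative in $(\zeta,c)$ at this point is the identity plus a compact operator. We show that it is injective.

Let $(\dot\zeta,\dot c)$ be in its kernel, and put $Y=(\partial_s\zeta_0)^{-1}\dot\zeta$. Since the distribution of $(y,\zeta)$ under $g_\zeta$ is fixed, the variation of $g_\zeta$ is $\operatorname{div}_s(g_0Y)$. The linearized equations are therefore
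$$\int H(x-x')\{Y(x)-Y(x')\}g_0(x')\,dx'=\dot c,\qquad\int Yg_0=0.$$
Integrating the first equation against $Yg_0$ and using the second gives
$$\iint\{Y(x)-Y(x')\}^TH(x-x')\{Y(x)-Y(x')\}\,g_0(x)g_0(x')\,dx\,dx'=0.$$
So $Y$ is constant on $\{g_0>0\}$, and this constant is zero. The first equation now gives $\dot c=0$, and then $\dot\zeta=0$ on all of $Q$.

By the implicit function theorem, (3) has a solution with an invertible derivative whenever $J$ is close to $J_0$. At this solution, $\int\zeta g_\zeta=0$ because $\phi_0$ is even in its second argument. Also $\int(J*g_\zeta)g_\zeta=0$, because $J(-y,-s)=-J(y,s)$. Hence $c=0$.

Put $\zeta^*=\eta\zeta$. Regarding $g_\zeta$ as a probability measure on $\mathbb R^d$, we have $\zeta^*=-E(u*g_\zeta)$, which is $C^1$ by (F1). Finally, $Nx=Ny$, and $N$ maps $\ker E$ onto $\mathbb R^M$. Choose $L$ depending only on $y$ so that $y\mapsto(Ny,Ly)$ is invertible. Let $\phi$ be the image of $\phi_0$ under $(y,\zeta)\mapsto(Ny,\eta\zeta,Ly)$. Up to constant factors, $\mathcal F$ is then the left side of (3) with $c=0$. $\Box$

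Next we construct the common part of the two densities. Let $G$ be the group of the four sign changes of $(x_1,x_2)$, and let $\chi(\gamma)$ be the sign that $\gamma\in G$ puts on $x_1$. Let $\sigma\in G$ change the sign of $x_2$ only. With $\mathbf i_1,\mathbf i_2$ the first two coordinate vectors and $b>0$, put
$$v=b(\mathbf i_1+\mathbf i_2),\qquad V=Gv,\qquad\nu_0=\sum_{\gamma\in G}\chi(\gamma)\delta_{\gamma v}.$$
For a function $\mu$, define
$$e_j=u(R_j\mu(v)),\qquad n_j^\pm=\nabla P_j\mu(v)\mp DR_j\mu(v)\,e_j .$$
Let $E$ and $N$ be the matrices with rows $e_j^T$ and $(n_j^+)^T$. Note that $n_j^+=\nabla\Gamma_j\mu(v)$.

**Lemma 3.** *Let $d\ge2M$. There is $b>0$ such that, for all large $\Lambda$, some $G$-invariant finite linear combination $\mu$ of normal densities is bounded below by a positive multiple of a normal density and has the following properties.*

*(i) For every $j$, $R_j\mu(v)\ne0$ and $R_j\nu_0(v)$ is not parallel to $e_j$. The component $\zeta$ of $Z(\mu,\nu_0)$ vanishes at $v$.*

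*(ii) For every choice of the $M$ signs, the vectors $e_1,\dots,e_M,n_1^\pm,\dots,n_M^\pm$ are linearly independent. If $d=2$, then $|e_1^Tu(n_1^+)|<\alpha$.*

*(iii) The density $\mu/\int\mu$ has mean zero and covariance $\Lambda^2I$. Its $L^1$ distance from $N_d(0,\Lambda^2I)$ is less than $\epsilon$.*

**Proof of Lemma 3.** (i) We have
$$\kappa_j:=P_j\nu_0(v)=1-e^{-8\lambda_jb^2},\qquad B_j:=R_j\nu_0(v)=e^{-4\lambda_jb^2}(\mathbf i_2-\mathbf i_1)-e^{-8\lambda_jb^2}\,\frac{\mathbf i_1+\mathbf i_2}{\sqrt2}.$$
Fix $b$ so small that the first two coordinates of $B_j$ satisfy
$$B_{j1}<-\kappa_j\quad\text{and}\quad B_{j2}>\kappa_j\quad\text{for all }j.\tag{4}$$

Choose $c_1,\dots,c_M$ with $\lambda_{m+1}<c_{m+1}-c_m<\lambda_m$. Then $m\mapsto c_m-\lambda_jm$ has its unique maximum at $m=j$. For large $\ell$, define $\rho_m>b$ by $(\rho_m-b)^2+b^2=m\ell$. For $s\in[0,1]^M$, put
$$\mu_s=\sum_{m=1}^Me^{\ell c_m}\{(1-s_m)\pi_{m1}+s_m\pi_{m2}\},\qquad\pi_{mi}=\delta_{\rho_m\mathbf i_i}+\delta_{-\rho_m\mathbf i_i}.$$
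As $\ell\to\infty$,
$$R_j\pi_{mi}(v)=\begin{cases}e^{-\lambda_jm\ell}\,(-\mathbf i_i+o(1))&\text{if }\lambda_j>0,\\ (2b/\rho_m)\,(\mathbf i_{3-i}+o(1))&\text{if }\lambda_j=0.\end{cases}$$
Since $\log\rho_m=o(\ell)$, the term $m=j$ dominates $R_j\mu_s(v)$, uniformly in $s$. In particular, $R_j\mu_s(v)\neq0$.

On the face $s_j=0$, the vector $e_j$ tends to $-\mathbf i_1$ in the first case and to $\mathbf i_2$ in the second. On the face $s_j=1$, it tends to $-\mathbf i_2$ and to $\mathbf i_1$, respectively. By (4), for large $\ell$ the quantity $\zeta_j(v)=\kappa_j-e_j^TB_j$ is negative on the first face and positive on the second.

These statements persist when $\mu_s$ is convolved with $N_d(0,\varsigma_0^2I)$ for a small $\varsigma_0$. The Poincaré–Miranda theorem then gives $s$ with $\zeta(v)=0$. Since $|e_j^TB_j|=\kappa_j<|B_j|$, property (i) holds.

We now use Lemma 1 with $\varsigma<\varsigma_0$, transporting the data at $v$ to $V$ by $G$ and averaging $\beta$ over $G$. This changes $R_j\mu(v)$ and $DR_j\mu(v)$ by any small amounts, with $|\beta|/\mu$ uniformly small. We call such a change an *adjustment*.

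(ii) Suppose that $d\ge3$. Property (i) is preserved if $R_j\mu(v)$ moves within the cone $\{r\ne0:u(r)^TB_j=\kappa_j\}$. Every nonempty relatively open part of this cone spans a space of dimension at least $d-1\ge M$. So an adjustment makes the $e_j$ linearly independent. A further adjustment moves the vectors $DR_j\mu(v)e_j$ freely. Each of the $2^M$ Gram determinants in (ii) is a nonzero polynomial in these vectors, so all of them can be made nonzero.

Suppose that $d=2$, so that $M=1$. Choose orthonormal vectors $y,y'$ with $0<|e_1^Ty'|<\alpha$. Add very narrow spherical normal bumps of mass $\sqrt r$ at the four points of $G(v-ry)$. As $r\to0$, this changes $R_1\mu(v)$ and $\nabla P_1\mu(v)$ by $o(1)$. It changes $DR_1\mu(v)$ by $r^{-1/2}(y'y'^T+o(1))$. Restore $R_1\mu(v)$ by an adjustment. The vectors $n_1^\pm$ become parallel to $y'$ in the limit, so (ii) holds for small $r$.

(iii) The function obtained so far has mean zero. Let $m_0$ be its mass and $S$ its matrix of second moments. Add $m_1$ times the centered normal density with covariance $\{(m_0+m_1)\Lambda^2I-S\}/m_1$. If $m_1$ is fixed and large, (iii) holds for all large $\Lambda$. The new term contributes $O(1/\Lambda)$ to $R_j\mu(v)$, $DR_j\mu(v)$ and $\nabla P_j\mu(v)$. A last adjustment restores (i), and for large $\Lambda$ it preserves (ii) and (iii). $\Box$

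**Lemma 4.** *For this $\mu$, the map $z^0=Z(\mu,\nu_0)$ is defined and analytic, and has rank $2M$, on an open subset of $\mathbb R^d\setminus V$ of full measure.*

**Proof of Lemma 4.** The functions $P_j\mu$, $R_j\mu$, $P_j\nu_0$ and $R_j\nu_0$ are analytic on the connected set $\mathbb R^d\setminus V$, and $R_j\mu\ne0$ a.e. For $s\in\{\pm1\}^M$, define $z^{s}$ by replacing $|R_j\mu|$ with $s_j|R_j\mu|$ throughout the formula for $z^0$.

The Gram determinant of the rows of $Dz^{s}$ is a polynomial in the quantities $s_j/|R_j\mu|$. Its coefficients are analytic and do not depend on $s$. The product of these determinants over all $s$ is even in each of these quantities. After multiplication by a power of $\prod_j|R_j\mu|^2$, it is therefore an analytic function $\Theta$ on $\mathbb R^d\setminus V$.

Take a unit vector $y\in\ker E$, and let $x=v+ry$ with $r\downarrow0$. Then $\nabla t^s_j(x)\to n_j^{s_j}$ and $r\nabla\zeta_j^s(x)\to-s_j(I-yy^T)e_j=-s_je_j$. By Lemma 3(ii), $\Theta$ is not identically zero. So it is nonzero almost everywhere. $\Box$

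**Proof of Theorem 2.** Take $\mu$ from Lemma 3, and apply Lemma 2 to its matrices $E$ and $N$. Put $t^*=(\Gamma_j\mu(v))_{j\le M}$.

*Step 1: parameters.* By Lemma 3(i) and symmetry, rotating $R_j\mu(\gamma v)$ towards $R_j\nu_0(\gamma v)$ changes $\zeta_j(\gamma v)$ at a nonzero rate and leaves $t_j(\gamma v)$ unchanged. So Lemma 1, with a small $\varsigma$, gives a family $\mu_\theta$, smooth in $\theta=(\theta_\gamma)_{\gamma\in G}\in\mathbb R^{4M}$ near zero, such that
$$|\mu_\theta-\mu|\le C|\theta|\mu,\qquad Z(\mu_\theta,\nu_0)(\gamma v)=(t^*,\chi(\gamma)\theta_\gamma).\tag{5}$$
The moments of $\mu_\theta$ of orders $0,1,2$ are those of $\mu$.

*Step 2: stripes.* Both $\mu$ and $\nu_0$ are invariant under $\sigma$, so $z^0\circ\sigma=z^0$. By Lemma 4 and Vitali's covering theorem, we can choose finitely many disjoint closed balls $U_i\subset\{x_2>0\}$ in the open set of that lemma, together with linear maps $L_i$ and smooth functions $\psi_i$, such that

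- $(z^0,L_i)$ embeds $U_i$ in $\mathbb R^d$;
- $0\le\psi_i<1$, and $\psi_i$ has compact support in $\operatorname{int}U_i$;
- $2\sum_i\int\psi_i\mu>(1-\epsilon/2)\int\mu$.

Let $\phi_i$ be the image of $\psi_i\mu$ under $(z^0,L_i)$, and let $\Omega=\bigcup_i(U_i\cup\sigma U_i)$. For $\xi$ near $z^0$ in $C^1(\Omega;\mathbb R^{2M})$, let $g_i^+[\xi]$ be the pull-back of $\phi_i$ to $U_i$ by $(\xi,L_i)$. Let $g_i^-[\xi]$ be its pull-back to $\sigma U_i$ by $(\xi,L_i\sigma)$.

Fix a smooth odd function $W$ of period one with $|W|\le1$ and $\int_0^1|W|>1-\epsilon/2$. With $\xi_1$ the first coordinate of $\xi$, put
$$\omega_k[\xi]=W(k\xi_1)\sum_i\big(g_i^+[\xi]-g_i^-[\xi]\big).$$
The functions $g_i^\pm[\xi]$ have the same image under $\xi$. Therefore
$$\xi_\#\,\omega_k[\xi]=0.\tag{6}$$
For $\xi$ near $z^0$, we have $|\omega_k[\xi]|\le c_0\mu$ with a constant $c_0<1$. For large $k$,
$$\int|\omega_k[\xi]|=2\sum_i\int\phi_i(w)|W(kw_1)|\,dw>(1-\epsilon)\int\mu.\tag{7}$$
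The same change of variables, followed by integration by parts in $w_1$, shows that $\int\varphi\,\omega_k[\xi]=O(1/k)$ for every Lipschitz $\varphi$, uniformly in $\xi$. By (F1), $P_j\omega_k[\xi]$ and $R_j\omega_k[\xi]$ tend to zero in $C^1$ on compact sets, uniformly in $\xi$.

*Step 3: the fixed point problem.* The unknown is
$$p=\big(\xi,(t_\gamma,\zeta_\gamma,\theta_\gamma)_{\gamma\in G}\big),\qquad t_\gamma,\zeta_\gamma\in C^1(Q;\mathbb R^M).$$
It ranges over a small closed ball $\mathcal B$ centered at $p^*=(z^0,(N,\zeta^*,0)_{\gamma\in G})$. For $a,\tau>0$, put $g_\gamma=g[t_\gamma,\zeta_\gamma]$ and $A_\gamma(x)=\gamma(v+ax)$, and define
$$\nu=\sum_\gamma\chi(\gamma)(A_\gamma)_\#g_\gamma,\qquad f_1=\mu_\theta+\tau\nu+\omega_k[\xi],\qquad f_2=\mu_\theta-\tau\nu-\omega_k[\xi].\tag{8}$$
Both functions have mass $\int\mu$. They are positive if $\mathcal B$ and $a$ are small and $\tau$ is small given $a$. Their feature vector $z$ is an invertible linear function of $(t,\zeta)$, where now
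$$t_j=\frac{\Gamma_jf_1+\Gamma_jf_2}{2},\qquad\zeta_j=\frac{\Gamma_jf_1-\Gamma_jf_2}{2\tau}.\tag{9}$$
Define
$$\Phi(p)=\Big((t,\zeta)|_\Omega,\ \Big(\frac{t\circ A_\gamma-t^*}{a},\ \ \chi(\gamma)\,\zeta\circ A_\gamma,\ \ \theta_\gamma+\int Ex\,g_\gamma\Big)_{\gamma\in G}\Big).\tag{10}$$

Suppose that $\Phi(p)=p$. By (6), the image of $\omega_k[\xi]$ under $(t,\zeta)$ is zero. Under $(A_\gamma)_\#g_\gamma$, the vector $(t,\zeta)$ is distributed as $(t^*+aY_1,\chi(\gamma)Y_2)$, where $(Y_1,Y_2,Y_3)$ has density $\phi$. As $\phi$ is even in its second argument, this distribution does not depend on $\gamma$. Since $\sum_\gamma\chi(\gamma)=0$, the image of $\nu$ is zero as well. So a fixed point gives (a).

*Step 4: the limit of $\Phi$.* We let $k\to\infty$, then $\tau\to0$, and then $a\to0$. All the limits below are uniform on $\mathcal B$.

The vectors $R_j\mu_\theta$ are bounded away from zero on $\Omega$ and near $V$. So, by Step 2, the first two limits turn $(t,\zeta)$ into $Z(\mu_\theta,\nu)$, in $C^1$ on $\Omega$ and on each $A_\gamma(Q)$. As $a\to0$, this map tends to $Z(\mu_\theta,\nu_0)$ in $C^1(\Omega)$. For the cluster at $v$, we have in $C^1(Q)$
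$$P_j\nu(v+ax)\to P_j\nu_0(v),\qquad R_j\nu(v+ax)\to R_j\nu_0(v)+(u*g_{\rm id})(x).$$
Indeed, the contribution of this cluster to $R_j\nu$ is $\int K_j(a(x-x'))u(x-x')g_{\rm id}(x')\,dx'$, and the other three clusters shrink to their atoms. The clusters at the other corners are treated in the same way after composing with $\gamma$. Using (5), we find that $\Phi$ tends to
$$\Phi_0(p)=\Big(Z(\mu_\theta,\nu_0)|_\Omega,\ \Big(N_\gamma(\theta),\ \ \theta_\gamma-E_\gamma(\theta)(u*g_\gamma),\ \ \theta_\gamma+\int Ex\,g_\gamma\Big)_{\gamma\in G}\Big).$$
Here $N_\gamma(\theta)$ and $E_\gamma(\theta)$ are the matrices $N$ and $E$ of the function $\mu_\theta\circ\gamma$.

*Step 5: existence of a fixed point.* By Lemma 2, $\Phi_0(p^*)=p^*$. By (F1) and (F2), $\Phi_0$ has a compact derivative $T$ at $p^*$, and $\Phi$ is continuous with relatively compact range.

Suppose that $T\dot p=\dot p$. For every $p$ we have $\int\zeta_\gamma g_\gamma=0$ and $\int(u*g_\gamma)g_\gamma=0$, and hence
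$$\int\big[\zeta_\gamma-\{\theta_\gamma-E_\gamma(\theta)(u*g_\gamma)\}\big]g_\gamma=-\theta_\gamma.$$
The square bracket is a component of $p-\Phi_0(p)$. It vanishes at $p^*$, and so does its derivative in the direction $\dot p$. Differentiating this identity gives $\dot\theta=0$. The form of $\Phi_0$ then gives $\dot\xi=0$ and $\dot t_\gamma=0$. The remaining equations say that $D\mathcal F(\zeta^*)\dot\zeta_\gamma=0$, so $\dot\zeta_\gamma=0$ by Lemma 2.

Thus $I-T$ is injective. Fix a small $\mathcal B$, then a small $a$, then a small $\tau$, and then a large $k$. By (F3), $\Phi$ has a fixed point.

*Step 6: the remaining properties.* We have $\min(f_1,f_2)\le\mu_\theta-|\omega_k[\xi]|$, so (7) gives (b). Since $(f_1+f_2)/2=\mu_\theta$, part (c) follows from (5) and Lemma 3(iii) when $\mathcal B$ is small.

At the fixed point, $\nu$ and $\omega_k[\xi]$ are smooth functions of $x$, of $P_jf_i$ and $R_jf_i$, and of their first derivatives. By (F1), if $\nu$ and $\omega_k[\xi]$ have $s$ derivatives, then they have $s+1/2$ derivatives. They are continuous, and hence $C^\infty$. Boundedness and finiteness of the moments are clear from (8).

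*Step 7: standardized depths.* Write the covariance of $f_i$ as $\Lambda^2S_i$. The standardized depth at scale $h_j/\Lambda$ is obtained from $\Gamma_jf_i$ by composing the kernels $K_j$ and $u$ with $S_i^{-1/2}$. We use these depths in (9).

The second moments of $\nu_0$ vanish, so those of $\nu$ are $O(a)$. By Lemma 3(iii), $S_i=I+O(\tau a+\tau^2)+o(1)$ as $k\to\infty$. Because $\mu_\theta$ is a Schwartz function, its contribution to $P_jf_i$ and $R_jf_i$ is locally Lipschitz in $S_i$, with values in $C^1$ on compact sets. For fixed $a$, the contribution of $\nu$ is continuous in $S_i$, uniformly on $\mathcal B$. The contribution of $\omega_k[\xi]$ still tends to zero.

So, after the limits in $k$ and $\tau$, standardization leaves $t$ unchanged and changes $\zeta$ by $O(a)$ in $C^1$. The map $\Phi_0$ is therefore the same, and Steps 5 and 6 apply. $\Box$

**Remark 1.** The function $\mu$ cannot be taken spherical. Consider SPD with a positive spherical $\mu$, and let $\nu$ be bounded and compactly supported with $Z(\mu,\nu)_\#\nu=0$. Then $\int\nu=0$ and $\zeta(x)=-u(x)^T(u*\nu)(x)$. Also, $|x|$ is a function of $t$ by Lemma 1 of [2]. Hence
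$$0=\int|x|\,\zeta(x)\nu(x)\,dx=-\frac12\iint|x-y|\,\nu(x)\nu(y)\,dx\,dy.$$
By strict positivity of the energy distance [11], $\nu=0$.

**Proof of Theorem 3.** Take $\mu$ and $\nu_0$ from Lemma 3 for any one set of $M$ distinct finite scales. The function $\Theta$ in the proof of Lemma 4 is jointly analytic in $x$ and $\lambda=(\lambda_1,\dots,\lambda_M)\in(0,\infty)^M$. So the conclusion of Lemma 4 holds, with this same $\mu$, for almost every $\lambda$.

Let $\nu$ be the convolution of $\nu_0$ with a smooth radial probability density supported in a ball of radius $a$. Choose a smooth, compactly supported, $\sigma$-invariant function $0\le\psi<1$ that vanishes near $V$ and satisfies $\int\psi\mu>(1-\epsilon/2)\int\mu$. Put
$$\omega_k=\psi\mu\,W(kx_2),\qquad f_1=\mu+\tau\nu+\omega_k,\qquad f_2=\mu-\tau\nu-\omega_k.$$
The function $\omega_k$ is odd under $\sigma$. As before, for small $a$, then small $\tau$ and large $k$, the functions $f_1,f_2$ are positive with equal mass, and $\Delta^*<\epsilon$.

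Let $\widetilde W$ be the periodic primitive of $W$ with mean zero. Then
$$k\omega_k=\partial_2\{\psi\mu\,\widetilde W(kx_2)\}-\partial_2(\psi\mu)\,\widetilde W(kx_2).$$
By (F1), on compact sets $P_j\omega_k$ and $R_j\omega_k$ are $o(1)$ in $C^1$ and $o(1/k)$ in the supremum norm.

Fix $\lambda$ for which Lemma 4 holds, and fix $\eta>0$. As in Step 2, choose disjoint balls $U_i\subset\{x_2>0\}$ that are embedded by $(Z(\mu,\nu_0),L_i)$, and cutoffs $0\le\varphi_i\le1$ supported inside them. We can arrange that $\varphi=\sum_i(\varphi_i+\varphi_i\circ\sigma)$ satisfies $\int(1-\varphi)\mu<\eta$.

Let $\xi_k$ be the map (9), and let $\xi_\infty$ be the same map with $\omega_k$ omitted. The latter is $\sigma$-invariant, so $(\xi_\infty)_\#(\varphi\omega_k)=0$. For small $a$ and then small $\tau$, the map $(\xi_\infty,L_i)$ embeds $U_i$. On these balls and their mirror images, $\xi_k-\xi_\infty$ is $o(1)$ in $C^1$ and $o(1/k)$ uniformly. The function $\varphi\omega_k$ is bounded and has Lipschitz constant $O(k)$. So the change of variables formula gives
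$$\|(\xi_k)_\#(\varphi\omega_k)-(\xi_\infty)_\#(\varphi\omega_k)\|\to0.$$
Hence $\limsup_k\|z_\#(f_1-f_2)\|\le2\eta+8\tau$.

As $\eta$ is arbitrary, the iterated upper limit of this norm in $k$, $\tau$ and $a$ is zero for almost every $\lambda$. The norm is bounded, and it is measurable in $\lambda$ because it is lower semicontinuous. By Fatou's lemma along sequences, its expectation can be made arbitrarily small. Now apply (1). $\Box$

**Proof of Theorem 4(a).** Take the pair (8) at a fixed point, with $\mathcal B$ so small that the pull-backs are defined on a neighborhood of $\mathcal B$. Let $(f_1',f_2')$ be a nearby pair, rescaled to the same mass. By (F1), its features $z'$ are close to $z$ in $C^1$ on $\Omega$ and on each $A_\gamma(Q)$.

Define $\xi',t'_\gamma,\zeta'_\gamma$ from these features by (9) and (10), and form the corresponding $\nu'$ and $\omega_k[\xi']$. The argument in Step 3 shows that both have zero image under $z'$. Therefore
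$$\|z'_\#(f_1'-f_2')\|\le\big\|f_1'-f_2'-2\tau\nu'-2\omega_k[\xi']\big\|_1.$$
By (F2), the right side tends to zero as $(f_1',f_2')\to(f_1,f_2)$. The claim follows from (1) and the continuity of $\Delta^*$. $\Box$

**Proof of Theorem 4(b).** Let $\beta_1,\beta_2,\dots$ be normal densities with covariance $I$ whose means form a dense set. Given $(f_1,f_2)\in\mathcal P$ and $r>0$, put
$$f_i^U=f_i+\sum_l2^{-l}U_{il}\beta_l,$$
where the $U_{il}$ are independent and uniform on $(0,r)$. After normalization, this pair is within $O(r)$ of $(f_1,f_2)$. Let $z^U$ be its feature map, and call $x$ *regular* if no $R_jf_i^U(x)$ vanishes.

Fix $x$. By Lemma 1, for each $j$ some $R_j\beta_l(x)$ is nonzero. So $x$ is almost surely regular.

Now fix $n$, and condition on the $U_{il}$ with $l>n$. Consider the pairs $(x',(U_{il})_{l\le n})$ for which

- $x'\ne x$, and both points are regular;
- $z^U(x')=z^U(x)$;
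- the derivative of $z^U(x')-z^U(x)$ with respect to $(U_{il})_{l\le n}$ has rank $2M$.

They form a $C^1$ manifold of dimension $d+2n-2M<2n$. Its projection on the coordinates $(U_{il})_{l\le n}$ is therefore a null set. By Lemma 1 with $V=\{x,x'\}$, the rank condition holds at any two distinct regular points once $n$ is large. Thus, almost surely, no regular $x'\ne x$ has $z^U(x')=z^U(x)$.

The exceptional set of pairs $(x,U)$ is the projection of a Borel set, and hence measurable. By Fubini's theorem, almost surely $z^U$ is one-to-one on a Borel set of full Lebesgue measure. On this set it has a Borel inverse, by the Lusin–Souslin theorem. The Bayes classifier is then a function of $z^U$, and $\Delta_z=\Delta^*$. $\Box$
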